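# A Comparison Inequality for ρ-Mixing Sums and Nonparametric Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** For a ρ-mixing sequence in a Hilbert space, the variance of a sum of $n$ terms obeys the bound known from independence up to a factor $n^\varepsilon$. We prove a counterpart for arbitrary normed spaces. If each centered summand takes at most $N$ values, then the expected norm of the sum is at most $C(nN)^\varepsilon$ times that of the sum of independent copies. Here $\varepsilon>0$ is arbitrary, $C$ depends only on $\varepsilon$ and the mixing coefficients, and neither stationarity nor a mixing rate is assumed. Some dependence on $N$ is necessary. The proof rests on an approximate superadditivity of mutual information. For bounded summands which can be discretized with polynomially many values, we obtain strong laws with the rates of the independent case up to $n^\varepsilon$, and a Bernstein type bound which is uniform over exponentially many functions. Applications concern least squares regression estimates, for bounded data and function classes with a polynomial modulus of continuity, and minimum distance selection among piecewise constant densities.

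## 1 Introduction

Consistency of a nonparametric estimate is often a strong law of large numbers for a triangular array with values in a function space. Walk (2010) develops this point of view for kernel and nearest neighbor estimates. For dependent data he relies on an inequality of Peligrad (1992): if $(\xi_i)$ is a ρ-mixing sequence of square integrable variables in a Hilbert space, then for each $\varepsilon>0$

$$\mathbf{Var}\Big\{\sum_{i=1}^n\xi_i\Big\}\le Cn^{1+\varepsilon}\max_{i\le n}\mathbf{Var}\,\xi_i. \tag{1}$$

Thus dependence costs only an arbitrarily small power of $n$, however slowly the mixing coefficients decrease. This is well suited to local averaging estimates. Estimates defined by minimization, such as least squares estimates over nonlinear classes, lead instead to suprema over exponentially many functions, i.e., to norms which are far from Hilbertian. We ask whether the principle behind (1) survives in such norms.

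The known tools need more than ρ-mixing or cover few functions. The moment inequalities of Shao (1995) control polynomially many sums. The exponential inequality of Peligrad (1992), in the form of Lemma 4a in Walk (2010), assumes a polynomial mixing rate, and its union bound is void for $e^{\sqrt n}$ functions of constant variance. Modha and Masry (1996) treat regression under exponentially decreasing α-mixing coefficients. Coupling with independent blocks yields uniform laws under β-mixing, see Nobel and Dembo (1993) and Yu (1994). Deb and Mukherjee (2024) obtain maximal inequalities and rates under β-mixing, or under β- and ρ-mixing together, in terms of the decay of the coefficients. For Markov chains with a spectral gap, Rao (2019) compares sums of vectors with scalar random coefficients with Gaussian sums; see also Naor, Rao and Regev (2020).

Our main result is the inequality

$$\mathbf E\Big\|\sum_{i=1}^n\xi_i\Big\|\le C(nN)^\varepsilon\,\mathbf E\Big\|\sum_{i=1}^n\xi_i^*\Big\|. \tag{2}$$

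It holds in every normed space for centered ρ-mixing variables $\xi_i$ with at most $N$ values each. The $\xi_i^*$ are independent, and $\xi_i^*$ is distributed like $\xi_i$. For data in a bounded subset of $\mathbb R^d$, rounding to polynomial precision gives $N\le n^r$, so the loss is again an arbitrarily small power of $n$. Every bound for the independent sum, however it was obtained, can then be transferred. To our knowledge (2) is new even for $N=2$.

Section 2 states (2) with a tail bound (Theorem 1) and deduces a strong law (Theorem 2). Section 3 contains the central step, an inequality for mutual information (Theorem 3), and a uniform Bernstein type bound (Corollary 2). Theorem 1 is proven in Section 4. Section 5 deals with least squares regression estimates for bounded data (Theorem 4), and Section 6 with minimum distance density estimates (Theorem 5).

## 2 Strong laws of large numbers in normed spaces

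Let $(Z_n)$ be a sequence of random variables with values in a measurable space, and let $\mathscr F_k^l$ be generated by $Z_k,\dots,Z_l$. Set

$$\rho_n:=\sup_k\sup\{|\mathrm{corr}(\zeta,\zeta')|;\ \zeta\in L_2(\mathscr F_1^k),\ \zeta'\in L_2(\mathscr F_{k+n}^\infty)\}.$$

The sequence is ρ-mixing if $\rho_n\to0$. If independent sequences are combined to a sequence of vectors, its coefficient $\rho_n$ is the supremum of the individual ones (Csáki and Fischer (1963)). The letter $C$ denotes constants $\ge1$ which depend only on $\varepsilon$ and $(\rho_n)$.

**Theorem 1.** *Let $(Z_n)$ be ρ-mixing and $\varepsilon>0$. There is a constant $C$ with the following property. Let $\xi_i=\varphi_i(Z_i)$, $i=1,\dots,n$, be centered random vectors in a real normed space, each with at most $N$ values. Set $S:=\sum\xi_i$ and $S^*:=\sum\xi_i^*$. Then*

*a) $\mathbf E\|S\|\le C(nN)^\varepsilon\,\mathbf E\|S^*\|$;*

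*b) if $\|\xi_i\|\le L$ for all $i$, then for each $\delta\in(0,1]$*

$$P\big\{\|S\|>C(nN/\delta)^\varepsilon(\mathbf E\|S^*\|+L)\big\}\le\delta.$$

*Remark 1.* a) The dependence on $N$ cannot be omitted, even if $\rho_k=2^{-k}$. Fix $n$. Consider $K=\lceil p^{-3/2}\rceil$ independent stationary chains on $\{0,1\}$. At each step a chain keeps its state with probability $1/2$ and is otherwise redrawn from the Bernoulli($p$) distribution. Let $\xi_i\in\mathbb R^K$ be the centered vector of states, and use the maximum norm.

Some chain equals 1 at all $n$ times with probability at least $1-\exp(-Kp2^{-n})$. For the independent copies, some coordinate is in state 1 twice with probability at most $Kn^2p^2$. Hence for $p\to0$ one has $\mathbf E\|S\|\to n$ and $\limsup\mathbf E\|S^*\|\le1$.

b) Already on the real line the factor in (2) cannot be a constant. There are stationary Gaussian ρ-mixing sequences with $\mathbf{Var}\,S/n\to\infty$ (see Ibragimov and Rozanov (1978), Chapter V), and it suffices to round them.

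In the following strong law the summands need not be finitely valued.

**Theorem 2.** *Let $(Z_n)$ be ρ-mixing and $r>0$. For each $n$ let $\xi_{ni}=\varphi_{ni}(Z_i)$, $i=1,\dots,n$, be centered random vectors in a separable Banach space, which may depend on $n$, with $\|\xi_{ni}\|\le L_n$. Assume that the domain of $\varphi_{ni}$ can be split into at most $n^r$ measurable cells, on each of which $\varphi_{ni}$ varies by at most $L_n/n$. Then for each $\varepsilon>0$, almost surely (a.s.) for all large $n$,*

$$\Big\|\sum_{i=1}^n\xi_{ni}\Big\|\le n^\varepsilon\Big(\mathbf E\Big\|\sum_{i=1}^n\xi^*_{ni}\Big\|+L_n\Big).$$

*Proof.* Replace $\xi_{ni}$ by its conditional expectation given the cell of $Z_i$. This changes each of the two sums by at most $L_n$. Apply Theorem 1b with $\delta=n^{-2}$ and exponent $\varepsilon/(2r+6)$, and then the Borel-Cantelli lemma. □

For scalar coefficients no discretization is needed, and one obtains a contraction principle.

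**Corollary 1.** *Let $(Z_n)$ be real, centered and ρ-mixing with $|Z_n|\le1$, and let $s_1,s_2,\dots$ be independent fair signs. For each $\varepsilon>0$ and all vectors $x_1,\dots,x_n$ of a normed space,*

$$\mathbf E\Big\|\sum_{i=1}^n Z_ix_i\Big\|\le Cn^\varepsilon\,\mathbf E\Big\|\sum_{i=1}^n s_ix_i\Big\|.$$

*Proof.* By independent randomization generate $\eta_i\in\{-1,1\}$ with conditional mean $Z_i$. This does not increase the mixing coefficients, and each $\eta_i$ is a fair sign. Use Jensen's inequality and Theorem 1a for $\xi_i=\eta_ix_i$. □

## 3 Mutual information under ρ-mixing

We write $H$ for entropy, $I(\cdot\,;\cdot)$ for mutual information and $D(\cdot\|\cdot)$ for relative entropy, with natural logarithms. We use the chain rule, the data processing inequality, convexity of $D$ (see Cover and Thomas (2006)), and the standard bounds

$$\sum(\sqrt q-\sqrt{q'})^2\le D(q\|q')\le\sum(q-q')^2/q'. \tag{3}$$

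Also $D(q\|q')=\sum q'\Phi(q/q')$ with $\Phi(y):=y\log y-y+1$.

Let $U_i$ be a function of $Z_i$ with at most $N$ values. Set $U:=(U_1,\dots,U_n)$ and $p_i(x):=P\{U_i=x\}$, where only values $x$ with $p_i(x)>0$ are considered. An *array* is a family $f=(f_i(x))$ of finitely valued real random variables, which may depend on $U$ and on further randomness. Operations on arrays are meant entrywise. We set

$$M(f):=\sum_i\mathbf Ef_i(U_i),\qquad V(f):=\sum_i\sum_xp_i(x)\,\mathbf Ef_i(x),$$

$$\Delta(f):=M(f)-V(f),\qquad I(f):=I(f;U).$$

Thus $\Delta(f)$ is the bias caused by evaluating $f$ on the data from which it was chosen. It vanishes if $I(f)=0$.

**Theorem 3.** *Let $(Z_n)$ be ρ-mixing and $\varepsilon>0$. There is a constant $C$ such that the following holds for all $n,N,U$ and $\delta\in(0,1]$, with $\kappa:=C(nN/\delta)^\varepsilon$.*

*a) For each array $f$ with $|f|\le1$ and each $h\ge\max\{I(f),\delta\}$,*

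$$|\Delta(f)|\le\kappa\big(\sqrt{hV(f^2)}+h\big).$$

*b) For each finitely valued random variable $W$,*

$$\sum_{i=1}^nI(W;U_i)\le\kappa\,\big(I(W;U)+\delta\big).$$

*Remark 2.* For independent $U_i$, part b) with $\kappa=1$, $\delta=0$ is the classic superadditivity of mutual information. Bounds on a selection bias by mutual information are due to Russo and Zou (2016) and Xu and Raginsky (2017). They rest on exponential moment bounds, which we do not have here.

In the following lemmas $b\in(0,1/4]$ and $\gamma\in(0,1]$ are fixed, and $c,c_0,c_1,c_2$ depend only on $b$. A *test* is an array $u$ with entries in $[0,1]$ such that $u_i(x)=0$ whenever $p_i(x)<\gamma$. For each test

$$M(u)\le V(u)/\gamma,\qquad|\Delta(u)|\le V(u)/\gamma. \tag{4}$$

Its predictions from the past and from the future are the tests

$$u_i^-(x):=\mathbf E\{u_i(x)\mid U_1,\dots,U_{i-1}\},\qquad u_i^+(x):=\mathbf E\{u_i(x)\mid U_{i+1},\dots,U_n\}.$$

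They satisfy $V(u^\pm)=V(u)$.

The plan is as follows. A test with little information has almost the same bias as its predictions (Lemma 1). After prediction from the past and then from the future it is almost nonrandom, by mixing, and so should have almost no bias. The obstacle is that $u^-$ may carry much more information than $u$. Lemmas 2 and 3 overcome this.

**Lemma 1.** *For each test $u$,*

$$|\Delta(u)-\Delta(u^\pm)|\le2\sqrt{I(u)M(u)}+I(u),\qquad|\Delta(u)|\le2\sqrt{nI(u)V(u)}+nI(u).$$

*Proof.* Let $q_i$ be the distribution of $(u,U_1,\dots,U_i)$. Let $q_i'$ arise from it by making $u$ and $U_i$ conditionally independent given $U_1,\dots,U_{i-1}$. The chain rule gives $\sum_iD(q_i\|q_i')=I(u)$.

The expectations of $u_i(U_i)$ under $q_i$ sum to $M(u)$, and those under $q_i'$ sum to $M(u^-)$. Since $0\le u\le1$, the triangle inequality in $\ell_2$ and (3) yield

$$|\sqrt{M(u)}-\sqrt{M(u^-)}|\le\sqrt{I(u)}.$$

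This gives the first assertion for $u^-$, and reversal of time gives it for $u^+$. Comparing instead the distribution of $(u,U_i)$ with the product of its marginals, one obtains $|\sqrt{M(u)}-\sqrt{V(u)}|\le\sqrt{nI(u)}$ and thus the second assertion. □

Set $c_0:=4+(1+2/b)\,2/b$. Given $h,v>0$ and $\tau\in(0,1]$, a test $a$ is called a *τ-approximation* of a test $w$, with parameters $(h,v)$, if $a$ is a function of $U$ and

$$V(a)\le v,\qquad H(a)\le c_0h\tau^{-1-b/2},\qquad V\big(1_{\{|\sqrt a-\sqrt w|>\sqrt\tau\}}\big)\le\tau^{2/b}v. \tag{5}$$

The next lemma is proven by refining a partition as long as information is gained, a device known from regularity lemmas (see Tao (2006)). It is essential that the bound does not involve $n$ or $N$.

**Lemma 2.** *Let $u$ be a test with $I(u)\le h$, $V(u)\le v$, and let $\tau\in(0,1]$. Then $u^-$ has a τ-approximation $a$ with parameters $(h,v)$ such that $a_i(x)$ is a function of $U_1,\dots,U_{i-1}$. The corresponding statement holds for $u^+$.*

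*Proof.* Set $\vartheta:=\tau^{2/b}$. We start with the trivial partition of the support of $U$ and refine it in stages $i=1,\dots,n$. During stage $i$ all atoms will be determined by $U_1,\dots,U_{i-1}$.

For an atom $B$ and a value $x$ let $t:=\mathbf E\{u_i(x)|B\}=\mathbf E\{u_i^-(x)|B\}$. Consider the two events

$$B\cap\Big\{\sqrt{u_i^-(x)}>\sqrt t+\sqrt\tau\Big\},\qquad B\cap\Big\{\sqrt{u_i^-(x)}<\sqrt t-\sqrt\tau\Big\}.$$

If one of them, say $B'$, has $q:=P(B'|B)>\vartheta t/2$, split $B$ into $B'$ and $B\setminus B'$. In this case $t>0$ and both parts are nonempty. After finitely many splits no such event is left.

Then define $a_i(x)$ as the conditional expectation of $u_i(x)$ given the current partition, and pass to stage $i+1$. By construction $V(a)=V(u)$ and

$$P\Big\{\big|\sqrt{a_i(x)}-\sqrt{u_i^-(x)}\big|>\sqrt\tau\Big\}\le\vartheta\,\mathbf Ea_i(x).$$

It remains to bound the entropy. A split increases the entropy of the partition by at most

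$$P(B)\,q\log(e/q)\le P(B)\,q\log\frac{2e}{\vartheta t}. \tag{6}$$

Let $t':=\mathbf E\{u_i(x)|B'\}=\mathbf E\{u_i^-(x)|B'\}$, and let $k$ be the relative entropy of Bernoulli($t'$) with respect to Bernoulli($t$). The split increases the mutual information between $u$ and the partition by at least

$$P(B)\,q\,D(P_{u|B'}\|P_{u|B})\ge P(B)\,qk. \tag{7}$$

Since $|\sqrt{t'}-\sqrt t|\ge\sqrt\tau$, (3) gives $k\ge\tau$. We also have $\log(\tau/t)\le2k/\tau$. This is clear if $t\ge e^{-2}\tau$. Otherwise $B'$ is the first of the two events, so that $t'\ge\tau$ and

$$k\ge t'(\log(t'/t)-1)\ge\tfrac\tau2\log(\tau/t).$$

Therefore

$$\log\frac{2e}{\vartheta t}=\log\frac{2e}{\vartheta\tau}+\log\frac\tau t\le\Big(4+\log\frac1{\vartheta\tau}\Big)\frac k\tau\le c_0\tau^{-1-b/2}k.$$

The increments (7) sum to at most $I(u)\le h$. By (6) the final partition has entropy at most $c_0h\tau^{-1-b/2}$, and it determines $a$. For $u^+$ reverse time. □

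Precision $\sqrt\tau$ thus multiplies the information by about $1/\tau$. In a bound of order $\sqrt h$ these two effects cancel. They become summable over $\tau$ if the exponent of $h$ is slightly lowered. We therefore set

$$\omega(h,v):=\sqrt{h^{1-2b}v}+h^{1-2b}(v/n)^b$$

and consider, for $\Gamma\ge1$, the statement

$$|\Delta(u)|\le\Gamma\,\omega(I(u),V(u))\quad\text{for all tests }u. \tag{8}$$

**Lemma 3.** *Assume (8). Let $u$ be a test with $I(u)\le h$ and $V(u)\le v\le n$. Let $w$ be $u^-$ or $u^+$, and let $a$ be any τ-approximation of $w$ with parameters $(h,v)$. Then, with $G:=\Gamma\omega(h,v)$,*

$$|\Delta(w)-\Delta(a)|\le c_1\tau^{b/5}\big(G+|\Delta(a)|\big).$$

*Proof.* In the first step we show that each $\tau/4$-approximation $a'$ of $w$ satisfies

$$|\Delta(a')-\Delta(a)|\le c\tau^{b/5}\big(G+|\Delta(a)|\big). \tag{9}$$

Each test $y$ which is a function of $(a,a')$ has

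$$I(y)\le H(a)+H(a')\le6c_0h\tau^{-1-b/2},$$

hence $I(y)^{1-2b}\le ch^{1-2b}\tau^{-1+3b/2}$. Set $G':=\Gamma h^{1-2b}(v/n)^b$. Then $G'\le G$, and $G'v\le G^2$ because $\Gamma\ge1$ and $v\le n$. If $V(y)\le4v/\theta$ with $\theta\ge\tau$, then (8) yields

$$|\Delta(y)|\le cG\tau^{3b/4}(\tau\theta)^{-1/2}+cG'\tau^{-1+b/2}. \tag{10}$$

We split the entries of $d:=a'-a$ into the random set $T:=\{|\sqrt{a'}-\sqrt a|>2\sqrt\tau\}$ and the sets

$$T_0:=\{a\le\tau\}\setminus T,\qquad T_k:=\{4^{k-1}\tau<a\le4^k\tau\}\setminus T,\quad1\le k\le1+\log_4(1/\tau).$$

On each set we treat the positive and negative parts $d_+$, $d_-$ separately.

By (5), $V(d_\pm1_T)\le2\tau^{2/b}v$. Thus (8) gives

$$|\Delta(d_\pm1_T)|\le cG\big(\tau^{-1/2+1/b}+\tau^{-1+2}\big)\le cG\tau.$$

On $T_k$, with $\theta:=4^k\tau$, one has $|d|\le4\sqrt{\tau a}+4\tau\le8\sqrt{\tau\theta}$. Hence

$$y:=\frac{d_\pm1_{T_k}}{8\sqrt{\tau\theta}}$$

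is a test. For $k=0$ we have $y\le(a+a')/(8\tau)$, so (10) applies and gives $|\Delta(d_\pm1_{T_0})|\le cG\tau^{b/2}$.

For $k\ge1$ we have $y\le4a/\theta$. So (10) applies, and moreover

$$|\Delta(y)|\le\max\{M(y),V(y)\}\le4\big(v+|\Delta(a)|\big)/\theta.$$

We combine the two bounds by $\min\{x_1+x_2,x_3\}\le x_1+\sqrt{x_2x_3}$ and obtain

$$|\Delta(d_\pm1_{T_k})|\le cG\tau^{3b/4}+c\tau^{b/4}\sqrt{G'(v+|\Delta(a)|)}\le c\tau^{b/4}\big(G+|\Delta(a)|\big).$$

Summation over $k$ yields (9).

In the second step let $a^{(0)}:=a$, and for $j\ge1$ let $a^{(j)}$ be a $4^{-j}\tau$-approximation of $w$ according to Lemma 2. By (5), $V(|a^{(j)}-w|)\to0$, hence $\Delta(a^{(j)})\to\Delta(w)$ by (4). By (9),

$$G+|\Delta(a^{(j)})|\le\big(G+|\Delta(a)|\big)\prod_{l\ge0}(1+c4^{-lb/5}).$$

The product is finite. Summing (9) along the sequence gives the assertion. □

The mixing condition enters in the next lemma.

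**Lemma 4.** *There is a $\rho^*>0$, depending only on $b$, such that $\rho_1\le\rho^*$ implies (8) with $\Gamma=c_2(n^2N/\gamma)^b$.*

*Proof.* We first notice that for a test $u$ with $h:=I(u)$, $v:=V(u)$ and for $L\ge1$,

$$|\Delta(u)|\le L(\sqrt{hv}+h)\quad\text{implies}\quad|\Delta(u)|\le2L(n^2N/\gamma)^b\,\omega(h,v). \tag{11}$$

Indeed $h\le H(U)\le nN$. If $h\le v$, then $|\Delta(u)|\le2Lh^b\omega(h,v)$. If $h>v$, then by (4)

$$|\Delta(u)|\le(2Lh)^{1-b}(v/\gamma)^b\le2L(hn/\gamma)^b\omega(h,v).$$

By Lemma 1, (11) always applies with $L=2n$. So there is a smallest $\Gamma\ge1$ for which (8) holds. We may assume $\Gamma>1$. Choose a test $u$ with $h:=I(u)>0$, $v:=V(u)\in(0,n]$ and

$$G/2\le|\Delta(u)|\le G,\qquad G:=\Gamma\omega(h,v).$$

Choose $\tau_1\in(0,1]$ with $c_1\tau_1^{b/5}\le1/40$ and set $K:=c_0\tau_1^{-1-b/2}$. Then choose $\tau_2\in(0,1]$ with $c_1K\tau_2^{b/5}\le1/10$. Set

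$$\rho^*:=\tau_2^{1+1/b},\qquad\zeta:=1/(50K).$$

We claim that

$$\sqrt{hv}+h>\zeta^2G. \tag{12}$$

Then (11) with $L=\zeta^{-2}$ yields $\Gamma\le4\zeta^{-2}(n^2N/\gamma)^b$, which is the assertion.

Suppose that (12) fails. By Lemma 1 and $M(u)\le v+G$,

$$|\Delta(u)-\Delta(u^-)|\le2\sqrt{h(v+G)}+h\le4\zeta G\le G/10.$$

Let $a$ be the $\tau_1$-approximation of $u^-$ from Lemma 2. Lemma 3 gives $|\Delta(u^-)-\Delta(a)|\le(G+|\Delta(a)|)/40$. It follows that $|\Delta(a)|\le2G$ and

$$|\Delta(u^-)-\Delta(a)|\le G/10.$$

Since $I(a)\le Kh$ and $M(a)\le v+2G$, Lemma 1 gives

$$|\Delta(a)-\Delta(a^+)|\le2\sqrt{Kh(v+2G)}+Kh\le5K\zeta G=G/10.$$

Now $a_i(x)$ depends only on $U_1,\dots,U_{i-1}$, and $a_i^+(x)$ is its conditional expectation given $U_{i+1},\dots,U_n$. Therefore

$$\mathbf{Var}\,a_i^+(x)\le\rho_1^2\,\mathbf{Var}\,a_i(x)\le\rho_1^2\,\mathbf Ea_i(x).$$

By $(\sqrt s-\sqrt t)^2\le|s-t|$ and Chebyshev's inequality,

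$$V\big(1_{\{|\sqrt{\mathbf Ea}-\sqrt{a^+}|>\sqrt{\tau_2}\}}\big)\le\rho_1^2\tau_2^{-2}v\le\tau_2^{2/b}v.$$

So the nonrandom test $\mathbf Ea$ is a $\tau_2$-approximation of $a^+$ with parameters $(Kh,v)$. Because $\Delta(\mathbf Ea)=0$ and $\omega(Kh,v)\le K\omega(h,v)$, Lemma 3 gives

$$|\Delta(a^+)|\le c_1\tau_2^{b/5}KG\le G/10.$$

The four estimates add up to $|\Delta(u)|\le4G/10$, contrary to the choice of $u$. This proves (12). □

*Proof (of Theorem 3).* a) Let $\varepsilon\le1$ without loss of generality, and $b:=\varepsilon/4$. Choose $k$ with $\rho_k\le\rho^*$ and split the indices into residue classes modulo $k$. The information of $f$ about a subsequence is at most $I(f)$. At the cost of a factor $k$ we may therefore assume $\rho_1\le\rho^*$.

Set $\gamma:=\delta/(nN)$. The entries with $p_i(x)<\gamma$ contribute at most $2\delta\le2h$ to $|\Delta(f)|$, so we may assume that they vanish. By Lemma 4 and $h\ge\delta$, each test $u$ with $I(u)\le h$ satisfies

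$$|\Delta(u)|\le c_2(nN/\delta)^{3b}\big(\sqrt{hV(u)}+h\big).$$

We apply this to the tests in the representation

$$f=\int_0^1\big(1_{\{f>s\}}-1_{\{f<-s\}}\big)\,ds.$$

For them $V\le\min\{n,V(f^2)/s^2\}$. Splitting the integral at $s=\sqrt{\delta/n}$ gives

$$\int_0^1\min\{n,V(f^2)/s^2\}^{1/2}ds\le\sqrt h+\tfrac12\sqrt{V(f^2)}\,\log(n/\delta).$$

The logarithm is absorbed by a further factor $c(nN/\delta)^b$.

b) Let $\pi_i(x):=P\{U_i=x|W\}$, $f:=(\pi-p)/(\pi+p)$ and $h:=I(W;U)+\delta$. Then

$$\Delta(f)=\sum_{i,x}\mathbf E\frac{(\pi_i(x)-p_i(x))^2}{\pi_i(x)+p_i(x)}\ge V(f^2).$$

Thus a) yields $\Delta(f)\le3\kappa^2h$. Further

$$\sum_iI(W;U_i)=\sum_{i,x}p_i(x)\,\mathbf E\Phi\Big(\frac{\pi_i(x)}{p_i(x)}\Big),\qquad\Phi(y)\le2\max\{1,\log y\}\frac{(y-1)^2}{y+1}.$$

With $\gamma$ as above, the terms with $p_i(x)\ge\gamma$ sum to at most $2\log(e/\gamma)\Delta(f)$. Each other term is at most $p_i(x)\log(1/p_i(x))\le\gamma\log(e/\gamma)$, so these sum to at most $\delta\log(e/\gamma)$. The assertion follows if a) is used with $\varepsilon/3$. □

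Since $\delta$ may be small, Theorem 3 also controls rare events. For $A\in\sigma(U)$ and $Q:=P(\cdot|A)$, define $M_Q,V_Q,\Delta_Q,I_Q$ with $Q$ in place of $P$, but with the original weights $p_i(x)$.

**Corollary 2.** *In the situation of Theorem 3 the following holds, after enlarging $C$.*

*a) If $P(A)\ge\delta$, $|f|\le1$ and $h\ge1+I_Q(f)$, then*

$$|\Delta_Q(f)|\le\kappa\big(\sqrt{hV_Q(f^2)}+h\big).$$

*b) Let $\mathscr G$ be a finite set of nonrandom arrays bounded by 1, and $h:=1+\log|\mathscr G|$. With probability at least $1-\delta$, simultaneously for all $f\in\mathscr G$,*

$$\Big|\sum_{i=1}^n\big(f_i(U_i)-\mathbf Ef_i(U_i)\big)\Big|\le\kappa\Big(\Big(h\sum_{i=1}^n\mathbf Ef_i(U_i)^2\Big)^{1/2}+h\Big).$$

*Proof.* a) Extend $f$ by 0 outside $A$. Then $\Delta(f)=P(A)\Delta_Q(f)$, $V(f^2)=P(A)V_Q(f^2)$ and

$$I(f)\le H(1_A)+P(A)I_Q(f)\le P(A)\,h\log(e/\delta).$$

The right side is at least $\delta$. Apply Theorem 3a with $\varepsilon/2$ and divide by $P(A)$.

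b) Let $\kappa$ be as in a), and let $A$ be the event that the inequality fails with $4\kappa$ in place of $\kappa$. Suppose $P(A)\ge\delta$. On $A$ choose a violating $f$ and set

$$g:=\pm f\big/\big(1+\sqrt{V(f^2)/h}\big),$$

with the sign of its deviation. Here $V(f^2)$ is evaluated for the chosen element of $\mathscr G$. Then $\Delta_Q(g)>4\kappa h$. On the other hand $V_Q(g^2)\le h$ and $1+I_Q(g)\le2h$, so a) gives $\Delta_Q(g)\le(\sqrt2+2)\kappa h$, a contradiction. □

## 4 Comparison with independent sums

To deduce Theorem 1 we approximate a norming functional of $S$ by arrays with little information. The approximations are obtained by coupling $U$ with an independent sample, and they are combined by chaining with truncation, in the spirit of Ossiander (1987). The separate treatment of small increments and of rare large values is familiar from the decomposition theorems for independent sums, see Talagrand (2021) and Bednorz and Martynek (2022).

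Assume $\|\xi_i\|\le1$ and take $U_i:=\xi_i$. Set

$$R:=1+\mathbf E\|S^*\|,\qquad\Lambda:=\log(enN),\qquad a_j:=2^{-j}R.$$

Let $A\in\sigma(U)$ with $P(A)\ge\delta$, let $Q:=P(\cdot|A)$, and let $\kappa$ be as in Corollary 2a. Choose, as a function of $U$, a linear functional $\ell$ with $\|\ell\|\le1$ and $\ell(S)=\|S\|$. Define the array $f_i(x):=\ell(x)$. Since the $\xi_i$ are centered under $P$,

$$\Delta_Q(f)=\mathbf E_Q\|S\|. \tag{13}$$

By Jensen's inequality each partial sum of the $\xi_i^*$ has expected norm at most $\mathbf E\|S^*\|$. Hence, for each index set $J$ and all fixed signs $s_i$,

$$\mathbf E\Big\|\sum_{i\in J}s_i\xi_i^*\Big\|\le2\,\mathbf E\|S^*\|. \tag{14}$$

**Lemma 5.** *For each $j\in\mathbb N$ there is an array $g$ with*

$$I_Q(g)\le8\Lambda^22^j,\qquad V_Q\big(\min\{|f-g|^2/a_j^2,1\}\big)\le32\Lambda2^j,$$

$$M_Q\big(1_{\{|f-g|>a_j\}}\big)\le158\kappa^2\Lambda^22^j.$$

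*Proof.* We work under $Q$ and write $a:=a_j$. For $z=(i,x)$ set $p(z):=p_i(x)$ and $\chi(z):=1_{\{U_i=x\}}$. On the set consisting of all pairs $(z,s)$ with $s=\pm1$ and one further point $\partial$, define the distribution

$$q_0(z,s):=\frac{p(z)}{4n},\qquad q_0(\partial):=\frac12.$$

Set $\varphi((i,x),s):=sx$ and $\varphi(\partial):=0$.

In the first step we construct random points $T_1,\dots,T_n$ of this set. Suppose that $W:=(T_1,\dots,T_{k-1})$ is defined, and let a bar denote conditional expectation given $W$. Set $d:=f-\bar f$, and let $\psi$ be $d/a$ truncated to $[-1,1]$. Call $z$ *exposed* if $\bar\chi(z)>2p(z)$ or $p(z)<1/(nN)$. Define

$$\lambda(z,s):=\frac1{8n}\,\chi(z)\,1_{\{z\text{ not exposed},\ sd(z)>a\}},$$

$$q'(z,s):=q_0(z,s)\Big(1+\frac s2\big(\psi(z)-\bar\psi(z)\big)\Big),\qquad q''(z,s):=q_0(z,s)+\lambda(z,s)-\bar\lambda(z,s).$$

One has $\bar\lambda\le q_0$ and $\sum\lambda\le1/8$. So $q'$ and $q''$ become probability distributions when the remaining mass is put on $\partial$. Given $(U,W)$, draw $T_k$ from $(q'+q'')/2$. Both $q'$ and $q''$ have conditional mean $q_0$ given $W$. Therefore $T_1,\dots,T_n$ are independent with distribution $q_0$.

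Let $n_i$ be the number of points $T_k$ with index $i$. It is binomial with parameters $n$ and $1/(2n)$, so $\mathbf E_Qe^{n_i}\le e$ and $\mathbf E_Q\max_in_i\le\Lambda$. Given the indices and signs, $\sum_k\varphi(T_k)$ splits into $\max_in_i$ sums of the type in (14). Hence

$$\sum_{k=1}^n\mathbf E_Q\,\ell(\varphi(T_k))\le\mathbf E_Q\Big\|\sum_{k=1}^n\varphi(T_k)\Big\|\le2\Lambda R. \tag{15}$$

In the second step we compare gain and information. With the quantities of round $k$ set

$$\alpha_k:=V_Q(\psi^2),\qquad\beta_k:=M_Q\big(1_{\{\text{not exposed},\ |d|>a\}}\big)=8n\,\mathbf E_Q\sum\lambda.$$

By the symmetry of $q_0$ in $s$ and by $d\psi\ge a\psi^2$,

$$\mathbf E_Q\,\ell(\varphi(T_k))=\frac12\mathbf E_Q\Big\{\frac1{4n}\sum_zp(z)d(z)\psi(z)+\sum_{z,s}s\,d(z)\lambda(z,s)\Big\}\ge\frac{a(\alpha_k+\beta_k)}{16n}.$$

Together with (15) this gives

$$\frac1n\sum_{k=1}^n(\alpha_k+\beta_k)\le32\Lambda2^j. \tag{16}$$

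By (3), $\mathbf E_QD(q'\|q_0)\le\alpha_k/(8n)$. Further $q''/q_0\le e^\Lambda$, and $\Phi(y)\le\Lambda|y-1|$ on $[0,e^\Lambda]$. Thus

$$\mathbf E_QD(q''\|q_0)\le2\Lambda\,\mathbf E_Q\sum(\lambda+\bar\lambda)=\frac{\Lambda\beta_k}{2n}.$$

Convexity of $D$, the chain rule and (16) yield

$$I_Q\big((T_1,\dots,T_n);U\big)\le\frac\Lambda{4n}\sum_{k=1}^n(\alpha_k+\beta_k)\le8\Lambda^22^j.$$

Choose a round $k$ with $\alpha_k+\beta_k\le32\Lambda2^j$, and let $g:=\bar f$ in this round. Then the first two assertions hold.

In the third step we count the exposed sample points in this round. Let $y$ be the indicator array of the exposed $z$, which is a function of $W$, and set $t:=M_Q(y)/2+1$. By the definition of exposure, $V_Q(y)\le t$, hence $\Delta_Q(y)\ge t-2$. Corollary 2a with $h:=9\Lambda^22^j$ gives

$$t-2\le\kappa(\sqrt{ht}+h)\le t/2+\tfrac32\kappa^2h.$$

Thus $t\le7\kappa^2h$ and $M_Q(y)\le126\kappa^2\Lambda^22^j$. Adding $\beta_k$ gives the third assertion. □

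*Proof (of Theorem 1).* b) By scaling let $L=1$. Let $J:=\lceil\log_2(2n)\rceil\le2\Lambda$. Choose $g_1,\dots,g_J$ according to Lemma 5, conditionally independent given $U$. Then the mutual information of $(g_1,\dots,g_j)$ with $U$ is at most $\sum_{k\le j}I_Q(g_k)\le16\Lambda^22^j$. Set

$$g_0:=0,\qquad\psi_j:=\min\{|f-g_j|/a_j,1\}.$$

The bound $V_Q(\psi_j^2)\le32\Lambda2^j$ also holds for $j=0$. To see this, fix a value of $\ell$ and let $\sigma^2:=\mathbf E\ell(S^*)^2$. If $\sigma\ge1$, then $\mathbf E\ell(S^*)^4\le3\sigma^4+\sigma^2\le4\sigma^4$, and Hölder's inequality gives $\mathbf E|\ell(S^*)|\ge\sigma/2$. In any case $\sigma\le2R$, so that $V_Q(\psi_0^2)\le4$.

Define $f^{(0)}:=0$ and $f^{(j)}:=f^{(j-1)}+3a_jd_j$, where $d_j$ is $(g_j-f^{(j-1)})/(3a_j)$ truncated to $[-1,1]$. Consider one entry. As long as $|f-g_k|\le a_k$ for all $k\le j$, one has

$$f^{(j)}=g_j,\qquad|d_j|\le(\psi_j+2\psi_{j-1})/3.$$

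If $k$ is the first index with $|f-g_k|>a_k$, then $k\ge1$, $\psi_k=1$ and

$$|f-f^{(J)}|\le a_{k-1}+3\sum_{j\ge k}a_j=8a_k.$$

In all cases, therefore,

$$d_j^2\le\sum_{k=0}^j\psi_k^2,\qquad|f-f^{(J)}|\le a_J+8\sum_{k=1}^Ja_k1_{\{|f-g_k|>a_k\}}.$$

The first inequality gives $V_Q(d_j^2)\le64\Lambda2^j$. By Corollary 2a with $h=17\Lambda^22^j$,

$$|\Delta_Q(f^{(j)}-f^{(j-1)})|\le150\kappa\Lambda^2R.$$

The second inequality and Lemma 5 give

$$|\Delta_Q(f-f^{(J)})|\le2na_J+8J(158+32)\kappa^2\Lambda^2R.$$

With (13) we obtain

$$\mathbf E\big\{\|S\|\ \big|\ A\big\}\le4000\,\kappa^2\Lambda^3R$$

for each $A\in\sigma(U)$ with $P(A)\ge\delta$. Consequently the event $\{\|S\|>4000\kappa^2\Lambda^3R\}$ has probability less than $\delta$. Using Corollary 2 with $\varepsilon/3$ gives b).

a) Let $\varepsilon\le1/2$ without loss of generality. Integration of b) over $\delta$ shows

$$\mathbf E\|S\|\le2C(nN)^\varepsilon(\mathbf E\|S^*\|+L). \tag{17}$$

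To remove $L$, let $R_0:=\mathbf E\|S^*\|$. We may assume $R_0>0$, since otherwise all $\xi_i$ vanish. For fixed vectors $x_i$ and fair signs $s_i$, Jensen's inequality gives $\max_i\|x_i\|\le\mathbf E\|\sum s_ix_i\|$. With (14) it follows that

$$\mathbf E\max_i\|\xi_i^*\|\le2R_0,\qquad P\{\max_i\|\xi_i^*\|\le4R_0\}\ge1/2.$$

By independence, and by considering the first index with $\|\xi^*_i\|>4R_0$,

$$\frac12\sum_i\mathbf E\|\xi_i\|1_{\{\|\xi_i\|>4R_0\}}\le\mathbf E\max_i\|\xi_i^*\|\le2R_0.$$

Now replace $\xi_i$ by $\xi_i1_{\{\|\xi_i\|\le4R_0\}}$ minus its expectation. This changes $\mathbf E\|S\|$ and $\mathbf E\|S^*\|$ by at most $8R_0$. The new summands have at most $N$ values and are bounded by $8R_0$. Thus (17) yields a). □

## 5 Least squares regression estimates

Let $(X,Y)$ take values in $[0,1]^d\times[-1,1]$. Let $\mu$ be the distribution of $X$ and $m(x):=\mathbf E\{Y|X=x\}$. Let $\mathscr G_n$ be a nonempty class of measurable functions from $[0,1]^d$ to $[-1,1]$. We assume that it has a finite $1/n$-net in the supremum norm, and denote the least size of such a net by $\mathscr N_n$. A least squares estimate $m_n\in\mathscr G_n$ minimizes

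$$\frac1n\sum_{i=1}^n|f(X_i)-Y_i|^2$$

over $f\in\mathscr G_n$ up to $1/n$. For independent data its estimation error is bounded by a multiple of $(1+\log\mathscr N_n)/n$ (compare Györfi et al. (2002), Chapter 11). The following theorem gives this order up to $n^\varepsilon$.

**Theorem 4.** *Let $((X_n,Y_n))$ be a ρ-mixing sequence of random vectors distributed like $(X,Y)$. Assume that for some $r>0$, all large $n$ and all $f\in\mathscr G_n$*

$$|f(x)-f(x')|\le1/n\quad\text{whenever}\quad\|x-x'\|\le n^{-r}. \tag{18}$$

*Then for each $\varepsilon>0$, a.s. for all large $n$,*

$$\int|m_n-m|^2d\mu\le3\inf_{f\in\mathscr G_n}\int|f-m|^2d\mu+n^\varepsilon\,\frac{1+\log\mathscr N_n}n.$$

*Proof.* Set

$$l_f(x,y):=|f(x)-y|^2-|m(x)-y|^2,\qquad e(f):=\int|f-m|^2d\mu.$$

Then $|l_f|\le4$, $\mathbf El_f(X,Y)=e(f)$ and $\mathbf El_f(X,Y)^2\le16e(f)$.

Partition the sample space into polynomially many cells on which $x$ varies by at most $n^{-r}$, and $y$ and $m(x)$ vary by at most $1/n$. This needs no continuity of $m$. Let $U_i$ be the cell of $(X_i,Y_i)$, and let $\tilde l_f$ be the conditional expectation of $l_f$ given the cell. By (18), $|l_f-\tilde l_f|\le16/n$. Moreover $\tilde l_f$ has mean $e(f)$ and second moment at most $16e(f)$.

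Let $h:=1+\log\mathscr N_n$. Apply Corollary 2b with $\delta=n^{-2}$ to the functions $\tilde l_f/4$, where $f$ runs through a minimal net. Choose the exponent so small that $\kappa=O(n^{\varepsilon/3})$. By the Borel-Cantelli lemma, a.s. for large $n$ and all $f$ in the net,

$$\Big|\frac1n\sum_{i=1}^n\tilde l_f(U_i)-e(f)\Big|\le4\kappa\Big(\sqrt{\frac{he(f)}n}+\frac hn\Big)\le\frac{e(f)}2+\frac{12\kappa^2h}n.$$

Passing to a net point changes $l_f$ and $e(f)$ by at most $4/n$. Hence for all $f\in\mathscr G_n$

$$\Big|\frac1n\sum_{i=1}^nl_f(X_i,Y_i)-e(f)\Big|\le\frac{e(f)}2+\frac{38\kappa^2h}n.$$

Using this for $m_n$ and for an arbitrary $f\in\mathscr G_n$, we obtain $e(m_n)\le3e(f)+154\kappa^2h/n$ and thus the assertion. □

*Remark 3.* a) Let $m$ belong to a ball of functions with Hölder smoothness $p>0$ and values in $[-1,1]$. Take for $\mathscr G_n$ a minimal $n^{-p/(2p+d)}$-net of this ball. Then $\log\mathscr N_n=O(n^{d/(2p+d)})$, and Theorem 4 gives

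$$\int|m_n-m|^2d\mu=O\big(n^{-2p/(2p+d)+\varepsilon}\big)\quad a.s.$$

Up to $\varepsilon$ this is the optimal exponent for independent data (Stone (1982)).

b) Let $\mathscr G_n$ consist of neural networks of a given architecture with bounded depth, a fixed Lipschitz activation function and $w_n\le n$ weights bounded by a power of $n$, the output being truncated to $[-1,1]$. Then (18) holds and $\log\mathscr N_n=O(w_n\log n)$. So the estimation term is $O(w_nn^{-1+\varepsilon})$ for each $\varepsilon>0$ and every ρ-mixing training sequence.

## 6 Minimum distance density estimates

Let $\mathscr G_n$ be a nonempty finite set of densities on $\mathbb R^d$, and let $\mathscr A_n$ consist of the sets $\{g>g'\}$ with $g,g'\in\mathscr G_n$. Let $\mu_n$ be the empirical measure of $X_1,\dots,X_n$. The estimate $f_n$ of Yatracos (1985) minimizes

$$\max_{A\in\mathscr A_n}\Big|\int_Ag-\mu_n(A)\Big|$$

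over $g\in\mathscr G_n$.

**Theorem 5.** *Let $(X_n)$ be ρ-mixing and identically distributed with density $f$. Assume that for some $r>0$ all elements of $\mathscr G_n$ are constant on the cells of a common partition with at most $n^r$ cells. Then for each $\varepsilon>0$, a.s. for all large $n$,*

$$\int|f_n-f|\le3\min_{g\in\mathscr G_n}\int|g-f|+n^\varepsilon\sqrt{\frac{1+\log|\mathscr G_n|}n}.$$

*Proof.* For every sample one has (see Devroye and Lugosi (2001), Chapter 6)

$$\int|f_n-f|\le3\min_{g\in\mathscr G_n}\int|g-f|+4\max_{A\in\mathscr A_n}\Big|\mu_n(A)-\int_Af\Big|.$$

The at most $|\mathscr G_n|^2$ sets in $\mathscr A_n$ are unions of cells. If $\log|\mathscr G_n|>n$, the assertion is trivial for large $n$. Otherwise apply Corollary 2b with $\delta=n^{-2}$ to the indicators of these sets, and then the Borel-Cantelli lemma. □
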